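# REGULAR RANK-ONE QUASI-NEWTON METHODS STARTED NEAR A ROOT TYPICALLY AGREE TO WITHIN ONE ITERATION, WHATEVER THE SCALING

Claude

*Autonomous unpublished manuscript*

## SCOPE

Paloschi and Perkins [1988] proposed four rank-one updates that do not depend on the units of the variables. They give no convergence theory for the first, and their theory for the second excludes roots with a zero component. Yet on their general test set all four behave much like Broyden's method, whose own performance changes little when the variables are badly scaled.

We ask how much the update vector and the scaling matter near a root. In the worst case they decide whether the iteration can be continued at all. For typical data, under the assumptions summarized below, they are worth at most one iteration.

## SUMMARY

We consider a smooth system of $n\ge2$ equations with a nonsingular Jacobian at the root, solved with full steps in exact arithmetic. We define a class of *regular* rank-one updates. It contains the four updates of Paloschi and Perkins, both of Broyden's methods under every scaling, and updates with a constant vector.

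The iteration starts at distance of order $\varepsilon$ from the root. The initial matrix either has an error of order $\varepsilon$, with a mild condition on the second derivative, or is the exact Jacobian, with a generic second derivative. For generic data and small $\varepsilon$, every regular method converges Q-superlinearly. Its $k$-th error lies between $(\varepsilon/C)^{a_k}$ and $(C\varepsilon)^{a_k}$, where the integers $a_k$ depend only on $n$.

For random data with a density, the bounds hold with probability as close to one as we wish, with constants independent of the scaling. Any two of the methods then need the same number of iterations, to within one, for every tolerance. This is so although several of them are not locally convergent.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R^n$, $n\ge2$, be $C^\infty$ near a root $x_*$, and let the Jacobian $J=F'(x_*)$ be nonsingular. Write
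$$J^{-1}f(x_*+e)=e+q(e)+r(e),\tag{1}$$
where $q$ is homogeneous quadratic and $r(e)=O(\|e\|^3)$. With $f_k=f(x_k)$ and $y_k=f_{k+1}-f_k$, a rank-one Quasi-Newton method is
$$p_k=-B_k^{-1}f_k,\qquad x_{k+1}=x_k+p_k,\qquad B_{k+1}=B_k+\frac{(y_k-B_kp_k)v_k^T}{v_k^Tp_k}.\tag{2}$$

Broyden's [1965] "good" method has $v_k=p_k$. Running it in the variables $Sx$, from $Sx_0$ and $B_0S^{-1}$, amounts to taking $v_k=S^TSp_k$ in the original variables. To remove this dependence for diagonal $S$, Paloschi and Perkins proposed
$$\begin{array}{ll}
\text{Method 1: }[v_k]_i=[x_{k+1}]_i^+,&\text{Method 2: }[v_k]_i=[p_k]_i([x_k]_i^+)^2,\\[2pt]
\text{Method 3: }[v_k]_i=[p_k]_i([p_0]_i^+)^2,\quad&\text{Method 4: }[v_k]_i=[p_k]_i([x_k-x_0]_i^+)^2.
\end{array}$$
Here $a^+=1/a$ for $a\ne0$, and $0^+=0$. Method 4 gives $v_0=0$, so at $k=0$ we use the vector of Method 3.

Their analysis extends that of Broyden, Dennis and Moré [1973], and needs $v_k$ to be close to $Vp_k$ for a fixed positive definite $V$. The neighbourhood obtained in this way depends on the conditioning of $V$. The theory does not cover Method 1, or Method 2 at a root with a zero component.

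Gay [1979] proved that every well defined method (2) solves a nonsingular linear system in at most $2n$ steps; see also O'Leary [1995]. He deduced that Broyden's method converges $2n$-step quadratically. Mannel [2021] conjectured from high precision experiments that it has a Q-order above one. For updates outside the least change family, such as column updating, the results in general dimension surveyed by Martínez [2000] use restarts or assume convergence. We will need neither, and our estimates will be two-sided and common to all the methods.

Section 2 defines the class of methods. Section 3 states the main theorem and finds a region that the iteration cannot leave. Section 4 shows that generic data reach this region. Section 5 compares the methods and shows that exceptional data do exist.

## 2. REGULAR RANK-ONE METHODS

Put $e_k=x_k-x_*$, $s_k=[e_k]_1$ and $\theta_k=e_k/s_k$. Collect the quantities that should be small during fast convergence in the list
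$$\tau_k=\Big(s_k,\ \frac{s_{k+1}}{s_k},\ \frac{e_1}{s_0},\ \frac{e_{\max(k,1)}}{s_0},\ B_k-J,\ \frac{y_k-Jp_k}{s_k}\Big).$$

**Definition:** A *rule* is a polynomial map $h$ with values in $\mathbb R^n$. It generates the method (2) with
$$v_k=h(\theta_0,\theta_k,\theta_{k+1};\tau_k).\tag{3}$$
The rule is *regular* if $d^Th(d,d,d;0)\ne0$ for some $d$ with $[d]_1=1$.

Multiplying $v_k$ by a nonzero scalar does not change (2). Formula (3) serves only the analysis; the methods do not need to know $x_*$. We call the iteration *well defined* if $s_k$, $\det B_k$ and $v_k^Tp_k$ never vanish.

**Lemma 2.1:**

For every $x_*$, there is a compact set $\mathcal H_0$ of regular rules of bounded degree which, whenever their iterations are well defined, reproduce the following methods:

(a) Methods 1 to 4;

(b) $v_k=Vp_k$, with $V\ne0$ symmetric positive semidefinite;

(c) $v_k=B_k^TVy_k$, with $V$ as in (b);

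(d) $v_k=v$, with $v\ne0$ constant.

Case (b) contains the good method under all scalings of the variables. Case (c) contains Broyden's "bad" method under all scalings of the equations.

**Proof:**

Let $u=\theta_k-(s_{k+1}/s_k)\theta_{k+1}=-p_k/s_k$. In cases (b), (c) and (d) take $h$ to be
$$Vu,\qquad B_k^TV\big(Ju-(y_k-Jp_k)/s_k\big),\qquad v.$$
Then $d^Th(d,d,d;0)$ equals $d^TVd$, $(Jd)^TVJd$ or $d^Tv$, none of which vanishes identically. The normalization $\|V\|=\|v\|=1$ gives compact sets.

For (a), let $Z=\{i:[x_*]_i=0\}$. Multiply $v_k$ by the factor in the table, and cancel powers of $s_0,s_k,s_{k+1}$. The result $\tilde v$ is a rational function of the arguments in (3). It is defined at $(d,d,d;0)$ when $d$ has no zero component.

| Method | Factor | $d^T\tilde v(d,d,d;0)$ |
|---|---|---|
| 1, $Z$ empty | $1$ | $\sum_i[d]_i/[x_*]_i$ |
| 1, $Z$ not empty | $s_{k+1}$ | $\#Z$ |
| 2, $Z$ empty | $-1/s_k$ | $\sum_i[d]_i^2/[x_*]_i^2$ |
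| 2, $Z$ not empty | $-s_k$ | $\#Z$ |
| 3 and 4 | $-s_0^2/s_k$ | $n$ |

Let $P$ be the product of the denominators of $\tilde v$. Then $h=P^2\tilde v$ is a regular rule. It vanishes where $P$ does, so a well defined iteration never meets the case $0^+$. ∎

## 3. CONVERGENCE RESULTS

We take $x_0=x_*+\varepsilon\xi$ and consider two starts. Each has a finite dimensional *datum* $\omega$.

**Start I.** Here $B_0=J(I+\varepsilon E)$ and $\omega=(\xi,E)$. The function $f$ is fixed, and we assume that $d$ and $q(d)$ are linearly independent for at least one $d$.

**Start II.** Here $B_0=F'(x_0)$ and $\omega=(\xi,q)$. The quadratic term in (1) is part of the datum, while $x_*$, $J$ and $r$ are fixed.

Define integers by
$$b_0=\dots=b_{2n-1}=1,\qquad b_{2n}=2,\qquad b_{k+2n+1}=b_k+2b_{k+1},\qquad a_k=1+\sum_{j<k}b_j.\tag{4}$$
For $n=2$ the $a_k$ are $1,2,3,4,5,7,10,13,16,21,29,\dots$

**Theorem 3.1:**

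Consider either start. Let $\mathbb P$ be a probability distribution with a density on the data, let $\mathcal H$ be a compact set of regular rules of bounded degree, and let $\gamma>0$. There are constants $C\ge1$ and $0<\varepsilon_0<1/C$, and for each $h\in\mathcal H$ a set $G_h$ with $\mathbb P(G_h)\ge1-\gamma$, with the following property. If $\omega\in G_h$ and $0<\varepsilon<\varepsilon_0$, the iteration is well defined, and for all $k\ge0$
$$(\varepsilon/C)^{b_k}\le\frac{\|e_{k+1}\|}{\|e_k\|}\le(C\varepsilon)^{b_k},\qquad(\varepsilon/C)^{a_k}\le\|e_k\|\le(C\varepsilon)^{a_k}.\tag{5}$$
In particular $x_k\to x_*$ Q-superlinearly.

For a single regular rule, the same conclusion holds for every $\omega$ outside a proper algebraic set, with $C$ and $\varepsilon_0$ depending on $\omega$.

The proof occupies the rest of this section and the next. Instead of a norm of $B_k-J$, it follows the coefficients of a characteristic polynomial.

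Replacing $f$ and $B_k$ by $J^{-1}f$ and $J^{-1}B_k$ preserves the iterates and changes $\tau_k$ linearly. We may therefore assume $J=I$. Put
$$A_k=(B_k-I)/\varepsilon,\qquad\nu_k=y_k-p_k,\qquad w_k=v_k/(v_k^Tp_k).$$
When discussing one step we drop the index $k$ and mark step $k+1$ with a prime. By (1) and (2),
$$f_{k+1}=\nu-\varepsilon Ap,\qquad e'=-\varepsilon Ap-q(e)-r(e),\qquad A'=A+\varepsilon^{-1}f_{k+1}w^T.\tag{6}$$
Write
$$\det(I+zA)=\sum_{i=0}^n\chi_iz^i,\qquad\operatorname{adj}(I+zA)=\sum_{i=0}^{n-1}D_iz^i,\qquad\psi_i=D_ip,\quad\psi_n=0.$$
Thus $\psi_0=p$ and $D_{n-1}=\operatorname{adj}A$. Comparing coefficients in $(I+zA)\operatorname{adj}(I+zA)=\det(I+zA)I$ gives
$$A\psi_i=\chi_{i+1}p-\psi_{i+1},\qquad0\le i<n.\tag{7}$$

**Lemma 3.2:**

For any well defined step of (2),
$$\chi_i'=w^T\psi_i+\varepsilon^{-1}w^TD_{i-1}\nu,\qquad1\le i\le n,\tag{8}$$
$$B'\psi_i'=\varepsilon(\chi_{i+1}p-\psi_{i+1})-D_i\nu,\qquad0\le i<n.\tag{9}$$

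**Proof:**

We use the standard identities $\det(P+ab^T)=\det P+b^T\operatorname{adj}(P)a$ and
$$\operatorname{adj}(P+ab^T)a=\operatorname{adj}(P)a,\qquad b^T\operatorname{adj}(P+ab^T)=b^T\operatorname{adj}(P).\tag{10}$$
With $P=I+zA$ they give
$$\chi_i'=\chi_i+\varepsilon^{-1}w^TD_{i-1}f_{k+1},\qquad D_i'f_{k+1}=D_if_{k+1}.$$
Since $B'$ commutes with $D_i'$, we also have $B'\psi_i'=-D_if_{k+1}$. By (6), $D_if_{k+1}=D_i\nu-\varepsilon A\psi_i$. Now use (7) and $w^Tp=1$. ∎

**Definition:** A *reference triple* $(N,d,\bar q)$ consists of a matrix, a vector and a homogeneous quadratic map such that
$$[d]_1=1,\qquad Nd=0,\qquad c:=\|\operatorname{adj}(N)\bar q(d)\|/\|d\|^2>0.$$
Then $N$ has rank $n-1$, and $\operatorname{adj}(N)\bar q(d)$ is a multiple of $d$.

Given such a triple, attach to each step the numbers
$$\alpha_i=|\chi_i|\quad(0\le i\le n),\qquad\beta_i=\frac{\|\psi_i\|}{\|p\|}\quad(0\le i<n),\qquad\beta_n=\frac{c\|p\|}{\varepsilon}.$$
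Put $\mu_0=1$ and
$$\mu_{2i-1}=\frac{\alpha_i}{\alpha_{i-1}},\quad\mu_{2i}=\frac{\beta_i}{\beta_{i-1}}\quad(1\le i\le n),\qquad\mu_{2n+1}=\frac{\varepsilon\alpha_1^2\beta_n}{\alpha_n},\qquad\mu_{2n+2}=\varepsilon^2\mu_1\mu_2^2.\tag{11}$$
Finally let
$$\Delta=\max_{1\le j\le2n+2}2^j\mu_j/\mu_{j-1},$$
with $\Delta=\infty$ if $p$ or some $\alpha_i$ or $\beta_i$ vanishes. If $\Delta\le1$, then (11) gives
$$\alpha_i\le\Delta\beta_{i-1},\qquad\beta_i\le\Delta\alpha_i,\qquad1\le i\le n.\tag{12}$$

We say that step $k$ is *$\eta$-close* if each of $\varepsilon$, $\|e_k\|$, $\|q-\bar q\|$, $\|A_k-N\|$ and $\Delta_k$ is at most $\eta$. We write $X\approx Y$ for $X=(1+O(\eta))Y$.

The next lemma is the reason the update vector does not matter. The numbers $\varepsilon\mu_j$ form a queue of future error ratios, and any $v$ that is not nearly orthogonal to $p$ advances the queue by one place.

**Lemma 3.3:**

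Fix a reference triple and $L\ge1$. Let a step be $\eta$-close, with $\eta$ sufficiently small. Then, with constants depending only on the triple, $r$ and $L$:

(a) We have $\|p\|\approx\|e\|$ and $\|e'\|\approx\varepsilon\mu_1\|e\|$. The vectors $\theta$, $\theta'$ and $-p/s$ are defined and equal $d+O(\eta)$. Also $A\theta=O(\Delta)$.

(b) If in addition
$$0<\|v\|\,\|p\|\le L|v^Tp|,\tag{13}$$
then $B'$ is nonsingular and
$$\|A'-A\|=O(\Delta),\qquad\mu_j'\approx\mu_{j+1}\quad(1\le j\le2n+1),\qquad\Delta'\le\tfrac34\Delta.$$

**Proof:**

(a) Since $B=I+O(\varepsilon)$, we have $p=-e+O(\eta\|e\|)$ and $e'=O(\eta\|p\|)$. Hence
$$\nu=-\bar q(p)+O(\eta\|p\|^2).\tag{14}$$
Both $\nu$ and $q(e)+r(e)$ are $O(\varepsilon\beta_n\|p\|)$.

By (7) and (12), for $0\le i<n$,
$$\|A\psi_i\|\le2\alpha_{i+1}\|p\|\le2\Delta\|\psi_i\|.$$
Thus $N\psi_i=O(\eta\|\psi_i\|)$. As $d$ spans the kernel of $N$,
$$\psi_i/\|\psi_i\|=\pm d/\|d\|+O(\eta),\qquad0\le i<n.\tag{15}$$
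The case $i=0$ gives the directions of $p$ and $e$. By (6), (7) and (12),
$$e'=-\varepsilon\chi_1p+O(\eta\varepsilon\alpha_1\|p\|),$$
which gives the size and direction of $e'$. Finally $Ae=Ae'-Ap=O(\Delta\|e\|)$.

(b) We have $\|w\|\le L/\|p\|$ and $f_{k+1}=O(\varepsilon\alpha_1\|p\|)$. Hence $A'-A=O(\Delta)$, and $B'=I+O(\varepsilon)$ is nonsingular.

From (15) and $w^Tp=1$ we get $|w^T\psi_i|\approx\beta_i$ for $i<n$. For these $i$ the last term of (8) is $O(\beta_n)=O(\eta\beta_i)$. For $i=n$ only the last term is present. By (14) and (15),
$$\operatorname{adj}(A)\nu=\pm c\|p\|\,p+O(\eta\|p\|^2),$$
so that term has modulus $\approx\beta_n$. Therefore
$$\alpha_i'\approx\beta_i,\qquad1\le i\le n.$$

In (9) the term $\varepsilon\chi_{i+1}p$ dominates, by (12). So $\|\psi_i'\|\approx\varepsilon\alpha_{i+1}\|p\|$, and in particular $\|p'\|\approx\varepsilon\alpha_1\|p\|$. It follows that
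$$\beta_i'\approx\alpha_{i+1}/\alpha_1\quad(0\le i<n),\qquad\beta_n'\approx\varepsilon\alpha_1\beta_n.$$
Substitution in (11) gives $\mu_j'\approx\mu_{j+1}$ for $1\le j\le2n+1$, and $\mu_{2n+2}'\approx\varepsilon^2\mu_2\mu_3^2$.

For the ratios $\pi_j=\mu_j/\mu_{j-1}$ this means
$$\pi_1'\approx\pi_1\pi_2,\qquad\pi_j'\approx\pi_{j+1}\quad(2\le j\le2n+1),\qquad\pi_{2n+2}'\approx\pi_2\pi_3^2.$$
The first and last are $O(\Delta^2)$. For the others, $2^j\pi_j'\le(1+O(\eta))\Delta/2$. Hence $\Delta'\le\frac34\Delta$. ∎

From now on the degree of the rules is bounded by a fixed number, so they form a finite dimensional space.

**Lemma 3.4:**

Fix a reference triple, a vector $\bar\theta$ and a rule $\bar h$ such that
$$d^T\bar v\ne0,\qquad\text{where }\bar v=\bar h(\bar\theta,d,d;0).\tag{16}$$
Let $\eta$ be sufficiently small, and suppose that the iteration with rule $h$ has reached step $m$. Assume that

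- step $m$ is $\eta$-close;
- $\|\theta_0-\bar\theta\|\le\eta$ and $\|h-\bar h\|\le\eta$;
- if $m\ge1$, then $\|e_1\|\le\eta|s_0|$ and $\|e_m\|\le\eta|s_0|$.

Then every step $k\ge m$ is well defined and $O(\eta)$-close, satisfies (13) with a fixed $L$, and has $v_k=\bar v+O(\eta)$. The constants do not depend on $k$.

**Proof:**

Take $L=2\|\bar v\|\|d\|/|d^T\bar v|$. Let $M_1$ be the constant in $\|A'-A\|\le M_1\Delta$, and put $M=1+4M_1$.

Suppose that steps $m,\dots,k$ are $M\eta$-close and that (13) holds at steps $m,\dots,k-1$. By lemma 3.3(a) the errors decrease from step $m$ to step $k+1$. Together with (14), this gives $\tau_k=O(\eta)$. The vectors $\theta_k$, $\theta_{k+1}$ and $-p_k/s_k$ equal $d+O(\eta)$. Hence $v_k=\bar v+O(\eta)$, and (13) holds at step $k$.

Lemma 3.3(b) now gives $\Delta_j\le(3/4)^{j-m}\eta$ for $m\le j\le k+1$. Consequently $\|A_{k+1}-N\|\le\eta+4M_1\eta$, and step $k+1$ is $M\eta$-close. ∎

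## 4. THE INITIAL ITERATIONS

We first construct special data to which lemma 3.4 applies almost at once. We then carry their asymptotic behaviour over to generic data.

Write $\zeta=(\omega,h)$, and write $\mu_{k,j}$ for $\mu_j$ at step $k$. The notation $X\asymp Y$ means that $X/Y$ stays between positive constants as $\varepsilon\to0$. Unless stated otherwise, these constants may depend on $\zeta$ and $k$.

### 4.1 An open set of good data

**Lemma 4.1:**

Let $\bar h$ be regular. For either start there are a reference triple and a vector $\bar\theta$ satisfying (16), with the following property. For every sufficiently small $\eta>0$ there are a datum $\bar\omega$ and a neighbourhood $U$ of $\bar\zeta=(\bar\omega,\bar h)$ such that the hypotheses of lemma 3.4 hold for $\zeta\in U$ and small $\varepsilon$. Here $m=0$ for start I and $m=2$ for start II. Moreover, on $U$,
$$|s_k|\asymp\|e_k\|\asymp|v_k^Tp_k|\asymp\varepsilon^{a_k}\quad(k\ge0),\qquad\varepsilon\mu_{k,j}\asymp\varepsilon^{b_{k+j-1}}\quad(k\ge m,\ 1\le j\le2n+2).\tag{17}$$

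**Proof:**

It suffices to check (17) up to step $m$. Lemmas 3.3 and 3.4 then propagate it, because the identity $\varepsilon\mu_{2n+2}=(\varepsilon\mu_1)(\varepsilon\mu_2)^2$ matches the recurrence (4).

*A model state.* Let $d_1=d,d_2,\dots,d_n$ be a basis, to be chosen below. Define $Nd_1=0$ and $Nd_{j+1}=d_j$, so that $\operatorname{adj}(N)d_n=\pm d_1$. Let $\ell^Tx$ be the $d_1$-coordinate of $x$. For small $t>0$ put
$$u=\sum_{j=1}^nt^{j(j-1)}d_j,\qquad g=\sum_{j=1}^ng_jd_j,\qquad\hat A=N+g\ell^T,$$
where $g_j=t^{j^2}$ for $j<n$, and $g_n$ is either $t^{n^2}$ or $0$.

For $A=\hat A$ and $p=u$, the determinant formula and (10) give
$$\det(I+z\hat A)=1+z\ell^T(I+zN)^{-1}g,\qquad\ell^T\operatorname{adj}(I+z\hat A)=\ell^T(I+zN)^{-1}.$$
Thus $|\chi_i|=g_i$ for $1\le i\le n$, and $|\ell^T\psi_i|=t^{i(i+1)}$ for $0\le i<n$. By (7),
$$N\psi_i=\chi_{i+1}u-\psi_{i+1}-g\ell^T\psi_i.$$
The expression $|\ell^Tx|+\|Nx\|$ is a norm. Downward induction from $\psi_n=0$ therefore gives $N\psi_i=O(t^{i(i+1)+1})$ and
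$$\alpha_i=g_i\quad(1\le i\le n),\qquad\beta_i=\Theta(t^{i(i+1)})\quad(0\le i<n).\tag{18}$$
Here $\Theta$ denotes exact order as $t\to0$.

*Start I.* Choose $d$ with $[d]_1=1$ such that $d^T\bar h(d,d,d;0)\ne0$ and $q(d)$ is independent of $d$. Each requirement excludes only a proper algebraic subset of that hyperplane. Take $d_n=q(d)$, $\bar q=q$, $\bar\theta=d$, $g_n=t^{n^2}$ and
$$\bar\omega=(t^{n(n+1)}u,\ \hat A).$$

Fix $t$ and let $(\varepsilon,\zeta)\to(0,\bar\zeta)$. Then $A_0\to\hat A$ and $p_0/\varepsilon\to-t^{n(n+1)}u$. By (18), $\mu_{0,j}$ has a limit $\Theta(t^j)$ for $j\le2n$. Both $\mu_{0,2n+1}/\varepsilon$ and $\mu_{0,2n+2}/\varepsilon^2$ have positive limits.

The limits of $\Delta_0$, $\|A_0-N\|$ and $\|\theta_0-d\|$ are therefore $O(t)$. Choosing first $t$ and then $U$ small gives the hypotheses of lemma 3.4, and (17) at $k=0$.

*Start II.* We arrange for the model state to occur at step 2. Choose $d_1=d$ as in the definition of regularity. Choose $d_2\ne d_1$ with $[d_2]_1=1$, so close to $d_1$ that
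$$d_2^T\bar h(d_2,d_2,d_1;0)\ne0,\qquad d_i^T\bar h(d_2,d_1,d_1;0)\ne0\quad(i=1,2).$$
Complete the basis, and take $\bar\theta=d_2$ and $g_n=0$. Put
$$u_*=d_1-\sum_{j<n}g_jd_{j+1},\qquad\sigma=t^{n-1}.$$
Then $\hat Au_*=0$, and the $d_n$-coordinate of $u+\sigma u_*$ vanishes. So there is a unique $\bar\xi$ with $\ell^T\bar\xi=0$ and $\hat A\bar\xi=N\bar\xi=u+\sigma u_*$. As $t\to0$ we have $u,u_*\to d_1$ and $\bar\xi\to d_2$.

Write $\langle x\rangle=x/[x]_1$. Let $\hat w_0$ and $\hat w_1$ be the multiples of
$$\bar h(\langle\bar\xi\rangle,\langle\bar\xi\rangle,\langle u_*\rangle;0)\qquad\text{and}\qquad\bar h(\langle\bar\xi\rangle,\langle u_*\rangle,\langle u\rangle;0)$$
that satisfy $\hat w_i^T\bar\xi=1$. They converge as $t\to0$, and $\hat c=\hat w_1^Tu_*$ has a nonzero limit. Define
$$\hat A_1=\hat A-u\hat w_1^T,\qquad\hat A_0=\hat A_1+\sigma u_*\hat w_0^T.$$
Then $\hat A_0\bar\xi=2\sigma u_*$ and $\hat A_1u_*=-\hat cu$.

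Define a symmetric bilinear map $Q_t$ on the basis $d_1,\bar\xi,d_3,\dots,d_n$ by
$$2Q_t(\bar\xi,\cdot)=\hat A_0,\qquad Q_t(d_1,d_1)=d_n,$$
and by zero on the remaining pairs. Let $q_t(e)=Q_t(e,e)$, so that $q_t(\bar\xi)=\sigma u_*$. As $t\to0$, $q_t$ tends to a map $\bar q$ with $\bar q(d)=d_n$. Thus $(N,d,\bar q)$ is a reference triple. Take $\bar\omega=(\bar\xi,q_t)$.

Fix $t$ and let $(\varepsilon,\zeta)\to(0,\bar\zeta)$. Then $A_0\to\hat A_0$, and (3) and (6) give in turn
$$e_1/\varepsilon^2\to\sigma u_*,\qquad\varepsilon w_0\to-\hat w_0,\qquad A_1\to\hat A_1,$$
$$e_2/\varepsilon^3\to-\sigma\hat cu,\qquad\varepsilon^2w_1\to-\hat w_1/(\sigma\hat c),\qquad A_2\to\hat A.$$
By (8) and (10), $\det A_2=\varepsilon^{-1}w_1^T\operatorname{adj}(A_2)\nu_1$. Since $\nu_1/\varepsilon^4\to-\sigma^2q_t(u_*)$,
$$\det A_2/\varepsilon\to\sigma\hat c^{-1}\hat w_1^T\operatorname{adj}(\hat A)q_t(u_*).$$
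The modulus of this limit is $\Theta(\sigma)$. So at step 2 both $\alpha_n/\varepsilon$ and $\beta_n/\varepsilon^2$ have limits $\Theta(\sigma)$.

By (18), $\mu_{2,j}$ has a limit $\Theta(t^j)$ for $j\le2n-2$, and $\mu_{2,2n-1}/\varepsilon$ has a positive limit. The three numbers
$$\mu_{2,2n}/\varepsilon^2,\qquad\mu_{2,2n+1}/\varepsilon^2,\qquad\mu_{2,2n+2}/\varepsilon^2$$
have limits $\Theta(t^{-(n-1)^2})$, $\Theta(t^2)$ and $\Theta(t^5)$. Hence the limit of $\Delta_2$ is $O(t)$. The orders in $\varepsilon$ agree with (17), because $b_{2n}=2$ and $b_{2n+1}=b_{2n+2}=b_{2n+3}=3$. Choose first $t$ and then $U$ small. ∎

### 4.2 Proof of theorem 3.1

Fix a regular rule $\bar h$ and apply lemma 4.1 with a small $\eta$. Put $K=4n^2$.

*Step 1: the state at step $K$, for $\zeta\in U$.* The differences $\delta_k=b_k-b_{k-1}$ vanish for $1\le k<2n$. They satisfy $\delta_{2n}=\delta_{2n+1}=1$ and $\delta_{k+2n+1}=\delta_k+2\delta_{k+1}$ for $k\ge1$. So they are nonnegative, and $\delta_k\ge1$ whenever $k$ is a sum of terms $2n$ and $2n+1$. Every $k\ge K$ is such a sum.

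By (17), $\Delta_K=O(\varepsilon)$. Lemmas 3.3 and 3.4 also give
$$A_K=O(1),\quad A_K\theta_K=O(\varepsilon),\quad\|\operatorname{adj}(A_K)q(\theta_K)\|\asymp1,\quad|\theta_K^Th(\theta_0,\theta_K,\theta_K;0)|\asymp1.\tag{19}$$

*Step 2: from $U$ to generic $\zeta$.* Call a function $\varphi(\varepsilon,\zeta)$ *tame* if there are an integer $j$, a polynomial $\Pi$ with $\Pi(\bar\zeta)\ne0$, and a function $\Phi$ such that

- $\Phi$ is $C^\infty$ on a neighbourhood of $\{0\}\times\{\Pi\ne0\}$;
- $\varphi=\varepsilon^j\Phi$ on the part of that neighbourhood where $\varepsilon>0$;
- each Taylor coefficient of $\Phi$ in $\varepsilon$ at $0$ is a polynomial in $\zeta$ divided by a power of $\Pi$.

Sums and products of tame functions are tame. We need three further facts.

(i) If $\varphi$ is tame and $O(\varepsilon^i)$ at each point of $U$, then we may take $j=i$. Indeed, the coefficients of lower order are rational and vanish on an open set, so they vanish identically, and Taylor's formula applies.

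(ii) If moreover $|\varphi|\asymp\varepsilon^i$ on $U$, then $\Phi(0,\bar\zeta)\ne0$. Multiply $\Pi$ by the numerator of $\Phi(0,\cdot)$. Then $|\varphi|\asymp\varepsilon^i$ locally uniformly on $\{\Pi\ne0\}$, and $1/\varphi$ is tame.

(iii) If the vector $e$ is tame and $O(\varepsilon)$ on $U$, then $f(x_*+e)$ is tame, by (i) and the chain rule.

The entries of $x_0$ and $B_0$ are tame. The iteration uses only sums, products, evaluations of $f$, and divisions by $\det B_k$, $s_k$ and $v_k^Tp_k$. On $U$ the first divisor tends to $1$, and the other two have exact orders by (17). By induction, all quantities of the iteration up to step $K+2n+1$ are tame. So are the $\mu_{K,j}^2$, whose denominators also have exact orders on $U$.

Apply (i) and (ii) to these finitely many functions, squaring the norms. We obtain one polynomial $\Pi$ with $\Pi(\bar\zeta)\ne0$ such that the following hold locally uniformly on $\{\Pi\ne0\}$:

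- the first part of (17), for $k\le K+2n+1$;
- the second part of (17) for $k=K$, and hence $\Delta_K=O(\varepsilon)$;
- the relations (19).

On this set $A_K$, $\theta_K$ and $\theta_0$ extend continuously to $\varepsilon=0$.

*Step 3: all later iterations.* Let $\zeta_1=(\omega_1,\bar h)$ satisfy $\Pi(\zeta_1)\ne0$, and let $(\varepsilon,\zeta)\to(0,\zeta_1)$. By (19), the limit of $(A_K,\theta_K,q)$ is a reference triple, and it satisfies (16) with $\bar\theta=\lim\theta_0$. Passing to this new triple changes $c$, and hence $\Delta_K$, only by a bounded factor. Also $e_1/s_0$ and $e_K/s_0$ tend to zero.

Lemma 3.4 therefore applies with $m=K$ for all $(\varepsilon,\zeta)$ near $(0,\zeta_1)$ with $\varepsilon>0$. In particular the whole iteration is well defined.

Put $\lambda_k=\|e_{k+1}\|/\|e_k\|$. For $k\ge K$, lemma 3.3 gives $\lambda_{k+j-1}\approx\varepsilon\mu_{k,j}$ for $1\le j\le2n+2$. By (11),
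$$\lambda_{k+2n+1}\approx\lambda_k\lambda_{k+1}^2.$$
Let $R_k=\log\lambda_k-b_k\log\varepsilon$. There is a constant $M$, uniform near $(0,\zeta_1)$, such that
$$|R_k|\le M\quad(k\le K+2n),\qquad|R_{k+2n+1}-R_k-2R_{k+1}|\le M\quad(k\ge K).$$
Induction with (4) gives $|R_k|\le M(2b_k-1)$ for all $k$. This is the first part of (5). Multiplying these bounds and using $\|e_0\|\asymp\varepsilon$ gives the second part.

*Step 4: uniformity in the rule.* The polynomial $\Pi(\cdot,\bar h)$ is not zero, since it does not vanish at $\bar\omega$. This proves the last assertion of the theorem.

Its zero set has probability zero, so the complement contains a compact set $G$ with $\mathbb P(G)\ge1-\gamma$. Cover $G\times\{\bar h\}$ by finitely many of the neighbourhoods from step 3. This gives constants $C$ and $\varepsilon_0$ valid for all $\omega\in G$ and all $h$ near $\bar h$. Finitely many such neighbourhoods of rules cover $\mathcal H$. Take the largest $C$ and the smallest $\varepsilon_0$, reduced if necessary below $1/C$. ∎

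## 5. COMPARISON OF THE METHODS

### 5.1 Iteration counts

**Theorem 5.1:**

In theorem 3.1, $\varepsilon_0$ can be chosen so that the following also holds. Let $h,\tilde h\in\mathcal H$, $\omega\in G_h\cap G_{\tilde h}$ and $0<\varepsilon<\varepsilon_0$. Then, for every positive tolerance, the numbers of iterations that the two methods need to bring $\|x_k-x_*\|$ below it differ by at most one. The same holds for $\|f_k\|$.

The set $G_h\cap G_{\tilde h}$ has probability at least $1-2\gamma$.

**Proof:**

Let $\rho>1$ solve $\rho^{2n+1}=2\rho+1$. Induction with (4) gives $\rho^{k-2n}\le b_k\le2\rho^k$. Hence $a_k\le Mb_k$, with $M$ depending only on $n$. By (5),
$$\frac{\|\tilde e_{k+1}\|}{\|e_k\|}\le C^{2a_k}(C\varepsilon)^{b_k}\le(C^{2M+1}\varepsilon)^{b_k}.$$
For small $\varepsilon$ this is below one for all $k$, and the same holds with the two methods exchanged. Near the root $\|f_k\|/\|e_k\|$ lies between positive constants, so a smaller $\varepsilon_0$ gives the statement for residuals. ∎

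The bounds on $b_k$ also show that all these runs have the same R-order, namely $\rho$.

Taking $\mathcal H=\mathcal H_0$ answers our question for both starts. Methods 1 to 4 converge Q-superlinearly from generic data, whether or not $x_*$ has zero components. Broyden's method in the variables $Sx$ satisfies (5), with errors measured in the original variables, and with $C$ and $\varepsilon_0$ **independent of $S$**.

The constant rule $v_k=v$ is the extreme case. Here $B_k-B_0$ has the form $uv^T$, so it is determined by the latest secant relation. Put $T(x)=x-B_0^{-1}f(x)$ and $\phi_k=v^TB_0^{-1}f_k$. For $k\ge1$, (2) reduces to
$$x_{k+1}=\frac{\phi_kT(x_{k-1})-\phi_{k-1}T(x_k)}{\phi_k-\phi_{k-1}}.$$
For linear systems this is the recurrence underlying Sonneveld's IDR method (Wesseling and Sonneveld [1980]). It stores only a few vectors besides $B_0$. Under the assumptions of theorem 5.1 it nevertheless keeps within one iteration of Broyden's method on nonlinear problems.

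### 5.2 Exceptional data

The restriction to typical data cannot be removed.

**Theorem 5.2:**

(a) Consider Method 1, 3 or 4, or a constant rule, at any root with nonsingular Jacobian. Alternatively, consider Method 2 at such a root having both zero and nonzero components. For each $0<\delta<1$ there are starts with $x_0$ arbitrarily close to $x_*$ and $\|J^{-1}B_0-I\|\le\delta$ for which $x_1\ne x_*$ and $B_1$ is singular.

(b) For Broyden's good method in the variables $Sx$, where $S$ has condition number $\kappa>3$, the same holds with $\delta=3/\kappa$.

**Proof:**

Assume $J=I$. For orthonormal $u_1,u_2$, small $s>0$ and $t\in[\frac14,\frac34]$, prescribe
$$e_0=s(u_1+\delta u_2),\qquad e_1=s\delta tu_2,\qquad p_0=e_1-e_0.$$
Let $z$ be the shortest vector with $z^Tp_0=1$ and $z^Tf_1=0$, and put $B_0=I-(f_0+p_0)z^T$. As $s\to0$ we have $sz\to-u_1$ and $(f_0+p_0)/s\to\delta tu_2$. Hence $\|B_0-I\|\le\delta$ for small $s$.

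Since $B_0p_0=-f_0$, the first step does lead to $x_1$. Since $B_0f_1=f_1$,
$$\frac{\det B_1}{\det B_0}=1+\frac{v_0^Tf_1}{v_0^Tp_0}.\tag{20}$$

For a constant rule take $u_2$ parallel to $v$. For Method 1 at a root without zero components, take $u_2$ parallel to the vector with components $1/[x_*]_i$. In the other cases of (a), take coordinate vectors. For Methods 1 and 2, let $u_2$ correspond to a zero component of $x_*$. For Method 2, also let $u_1$ correspond to a nonzero component. In (b), take eigenvectors of $S^TS$ for its smallest and largest eigenvalues, in that order.

As $s\to0$, the right side of (20) converges uniformly in $t$ to the following limit.

| Case | Limit |
|---|---|
| Methods 1 and 2, constant rule | $1+t/(t-1)$ |
| Methods 3 and 4 | $1+t/(2(t-1))$ |
| Scaled Broyden | $1+9t(t-1)/(1+9(t-1)^2)$ |

Each limit is positive at $t=\frac14$ and negative at $t=\frac34$. For small $s$, (20) is continuous in $t$, so it vanishes for some $t$. ∎

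## 6. CONCLUSIONS

Near a root, the worst case and the typical case give different answers to our question. Three of the four scale invariant updates can break down arbitrarily close to every root with nonsingular Jacobian, and the neighbourhood in which Broyden's method is safe shrinks as the scaling deteriorates. For typical data of either start, however, all regular methods have the same error exponents at every step, uniformly over all scalings.

The constants $C$ and $\varepsilon_0$ are not explicit, and the exceptional set depends on the rule. We make no claim about distant starting points, rounding errors, or an initial matrix whose error stays fixed as $x_0\to x_*$. All three occur in the experiments of Paloschi and Perkins, and scale invariance may well be an advantage there.

## REFERENCES

BROYDEN C.G. - "A class of methods for solving nonlinear simultaneous equations"
Math. Comp. - 19 - [1965], 577-593

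BROYDEN C.G., DENNIS J.E. and MORÉ J.J. - "On the local and superlinear convergence of quasi-Newton methods"
J. Inst. Math. Appl. - 12 - [1973], 223-245

GAY D.M. - "Some convergence properties of Broyden's method"
SIAM J. Numer. Anal. - 16 - [1979], 623-630

MANNEL F. - "On the order of convergence of Broyden's method"
Calcolo - 58 - [2021]

MARTÍNEZ J.M. - "Practical quasi-Newton methods for solving nonlinear systems"
J. Comput. Appl. Math. - 124 - [2000], 97-121

O'LEARY D.P. - "Why Broyden's nonsymmetric method terminates on linear equations"
SIAM J. Optim. - 5 - [1995], 231-235

PALOSCHI J.R. and PERKINS J.D. - "Scale invariant Quasi-Newton methods for the solution of nonlinear equations"
Informe Técnico Interno 16, INMABB, Bahía Blanca - [1988]

WESSELING P. and SONNEVELD P. - "Numerical experiments with a multiple grid and a preconditioned Lanczos type method"
Lecture Notes in Math. - 771 - [1980], 543-562

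## NOTATION USED

$[x]_i$ is the $i$-th component of $x$.

$\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. For polynomial maps it is any fixed norm on the coefficients.

$\operatorname{adj}A$ is the adjugate of $A$.

$X\approx Y$ means $X=(1+O(\eta))Y$.

$X\asymp Y$ means that $X/Y$ stays between positive constants as $\varepsilon\to0$.
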